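# A Noise-Corrected Support Vector Machine with a Single Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased correction of the hinge loss for label noise has a convex expectation, but its training objective is not convex. We show that in high dimension this objective has local minima that misclassify almost all the data, even for arbitrarily large samples separable with a fixed margin.

We then construct a randomized correction of a smoothed and slightly modified hinge loss, for known noise. Its objective is still non-convex. However, take any sample in the unit ball of a Hilbert space and a regularization parameter above a threshold of order $\log n/n$, with a factor depending on the loss and the noise. With high probability the objective then has exactly one stationary point, which gradient descent approaches in polynomially many steps. The law of this point is close in total variation to that of the solution trained on the *clean* labels with a random linear term.

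For a fixed noise rate and a fixed norm of the comparator, the excess risk is $O(\sqrt{\log n/n})$ for a fixed smoothing and $O((\log n/n)^{1/3})$ for the hinge loss itself. The exponent $1/3$ is optimal in the following sense. No per-example correction with convex mean and slopes of bounded variance can keep its bias and its regularization below $cn^{-1/3}$ and remain unimodal on all samples.

## 1 Introduction

We consider binary classification when each training label has been flipped independently with a known probability $\eta<1/2$. The soft-margin Support Vector Machine (CSVM) can fail on such data. The paper [S] from which we start replaces the hinge loss by an unbiased estimate of its noise-free value, and calls the resulting program NSVM. It analyzes the *global* minimizer of NSVM. Its implementation, however, is a local method applied to a non-convex function, and it closes by asking for a convex version of the estimator.

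What an optimizer needs from convexity is that every stationary point be the solution. We study when this property can be obtained, with no assumption on the dimension or on the distribution of the bounded inputs.

- NSVM does not have it. In high dimension its local minima can be wrong on almost all the data (Proposition 1).
- A new estimator has it with high probability, for smooth convex losses whose curvatures under the different labels are comparable, and for sufficient regularization (Theorem 1). The usual correction matches the *mean* of the clean slope. Ours matches its whole *distribution*, up to an added noise. As a result, its stationary point has nearly the same law as the solution of a convex problem on the clean labels.
- For the hinge loss, unimodality is obtained with bias and regularization of order $(\log n/n)^{1/3}$. Order $n^{-1/3}$ is necessary for all per-example estimators with convex mean and bounded slope variance (Theorem 2).

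The positive result does not come from uniform convergence. It holds in a regime where the Hessian has negative eigenvalues at points of bounded norm. The proof counts stationary points, and it only needs the Hessian to be positive at one point at a time.

Section 2 fixes the notation and Section 3 exhibits the bad local minima. Section 4 defines and analyzes the new estimator, and Section 5 gives the lower bound. Section 6 discusses earlier work. The longer computations are in the appendix. We report no experiments.

## 2 Notation

The input space $\mathcal X$ is a real Hilbert space, so everything applies with kernels. Inputs have norm at most 1 unless stated otherwise, and hyperplanes have zero bias. The clean sample is $(x_i,y_i)_{i=1}^n$ with $n\ge2$, and the observed labels are $\tilde y_i$. We assume $0<\eta<1/2$ and put $\rho=1-2\eta$.

The hinge loss is $\ell(t)=(1-t)_+$, and the clean hinge risk is $G(w)=\mathbb E\,\ell(y\,w\cdot x)$. With $\lambda>0$ in place of the usual $1/C$, NSVM minimizes

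$$\hat F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\hat\ell(\tilde y_i\,w\cdot x_i),\qquad \hat\ell(t)=\frac{(1-\eta)\ell(t)-\eta\,\ell(-t)}{\rho}.\tag{1}$$

Our construction applies to more general noise. Let labels lie in a finite set and be corrupted independently by a known invertible matrix $T_{yb}=\mathbb P(\tilde y=b\mid y)$. Write

$$M=T^{-1},\qquad A=\max_b\sum_y|M_{by}|.$$

The rows of $M$ sum to 1, so $A\ge1$. For uniform binary noise, $A=1/\rho$. Class-conditional noise is another special case.

**Definition 1 (Unimodality).** A differentiable function is *unimodal* if it has exactly one stationary point and this point is a global minimizer.

## 3 Failure of NSVM at Local Minima

The expectation of (1) over the noise is convex. One might therefore expect the local minima of (1) to be harmless when the sample is large compared with the inverse squared margin. This is false.

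**Proposition 1.** *Let $0<a\le1/4$. There are a constant $W=W(a,\eta)$ and distributions $D_n$ on $\mathbb R^{n^3+2}\times\{\pm1\}$, with $\|x\|\le\sqrt2$, such that:*

1. *some vector of norm at most $W$ has zero hinge risk under $D_n$;*
2. *with probability tending to 1 over $n$ noisy examples from $D_n$, for every $\lambda\in[2/(\rho n),\,a/2]$, the objective (1) has a strict local minimum whose clean classification error is at least $1-2a$.*

The proof is in Section 8.1. Its mechanism is as follows. Give each example of a cluster a private coordinate. Along that coordinate, the loss of an unflipped example pushes its margin up, and the loss of a flipped example pushes it down. The two kinds of examples therefore reach the kink of the hinge at slightly different places. In between, their average slope can be as large as $\eta^2/\rho>0$, whereas the clean slope is never positive. This creates a barrier whose slope does not shrink with $n$.

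The slope of an example thus reveals its noise, and the weight vector exploits this. The next section removes the dependence.

## 4 Proposed Approach

### 4.1 USVM: a Unimodal Version of NSVM

We first describe the clean losses that we correct. The loss of the prediction $t$ under the label $y$ is $\varphi_y(t)$.

**Definition 2 (Balanced loss).** A family of convex $C^2$ functions $\varphi_y$ is *$\kappa$-balanced*, with $0<\kappa\le1$ and positive constants $L,\beta,\beta_1$, if $|\varphi_y'|\le L$, $\varphi_y''\le\beta$, $\varphi_y''$ is $\beta_1$-Lipschitz, and

$$\varphi_y''(t)\ge\kappa\,\varphi_{y'}''(t)\qquad\text{for all }y,y',t.$$

The hinge loss is approximated by balanced losses. For $0<h\le1$, let $\ell_h$ be the convolution of $\ell$ with the triangular density on $[-h,h]$, and put

$$\varphi_y(t)=\varphi(yt),\qquad \varphi(t)=\ell_h(t)+\kappa\,\ell_h(t+2).\tag{2}$$

Then $\varphi''(t)=\ell_h''(t)+\kappa\,\ell_h''(-t)$. So (2) is $\kappa$-balanced with $L=2$, $\beta=1/h$ and $\beta_1=1/h^2$. Moreover,

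$$\ell\le\ell_h\le\varphi\le(1+\kappa)\ell_h,\qquad \ell_h((1+h)t)\le(1+h)\ell(t).\tag{3}$$

Fix a balanced loss and let $\tau=8LA$. Let $\Lambda(s)=1/(1+e^{-s/\tau})$ be the logistic distribution function and $\nu=\Lambda'$ its density, so that $|(\log\nu)'|\le1/\tau$. For each possible observed label $b$, define

$$P_b(s,t)=\sum_yM_{by}\,\Lambda\big(s-\varphi_y'(t)\big).$$

Draw $U_1,\dots,U_n$ independently and uniformly in $(0,1)$. The estimated loss $f_i$ of example $i$ is defined by

$$P_{\tilde y_i}\big(f_i'(t),t\big)=U_i\quad\text{for all }t,\qquad f_i(0)=0.\tag{4}$$

The program that we call USVM minimizes

$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^nf_i(w\cdot x_i).\tag{5}$$

To analyze it, we use the following functions of $(s,t)$:

$$\nu_y=\nu\big(s-\varphi_y'(t)\big),\qquad p_b=\sum_yM_{by}\nu_y,\qquad c_b=\frac1{p_b}\sum_yM_{by}\,\nu_y\,\varphi_y''(t).$$

We also put $\Gamma=2A(\beta_1+2A\beta^2/L)$.

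**Lemma 1.**

*(a) For all $b$ and $y$, $\nu_y/2\le p_b\le3\nu_y/2$. Hence $P_b(\cdot,t)$ is a distribution function with positive density $p_b$, and (4) defines $f_i$.*

*(b) The function $f_i$ is $C^2$ and $f_i'$ is bounded. We have $f_i''(t)=c_{\tilde y_i}(f_i'(t),t)$ and $|c_b|\le2A\max_y\varphi_y''(t)$. The function $f_i''$ is $\Gamma$-Lipschitz.*

*(c) For every clean label $y$,*

$$\sum_bT_{yb}\,p_b=\nu_y,\qquad \sum_bT_{yb}\,p_b\,c_b=\nu_y\,\varphi_y''(t).$$

*Proof.* (a) For any two labels, $|\nu_{y'}/\nu_y-1|\le e^{2L/\tau}-1\le1/(2A)$. The rows of $M$ sum to 1, so

$$|p_b-\nu_y|=\Big|\sum_{y'}M_{by'}(\nu_{y'}-\nu_y)\Big|\le\nu_y/2.$$

The limits of $P_b(\cdot,t)$ at $\mp\infty$ are 0 and 1.

(b) We have $\partial_sP_b=p_b$ and $\partial_tP_b=-p_bc_b$. The implicit function theorem gives the formula for $f_i''$. Integrating the upper bound in (a) over each tail gives

$$\sup_t|f_i'(t)|\le L+\tau\log\frac{3}{2\min(U_i,1-U_i)}.\tag{6}$$

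Write $c_b=\sum_y\omega_y\varphi_y''$ with $\omega_y=M_{by}\nu_y/p_b$. By (a), $\sum_y|\omega_y|\le2A$, which bounds $c_b$.

Along the curve $s=f_i'(t)$, the derivative of each $\log\nu_y$ is at most $3A\beta/\tau$ in absolute value. The derivative of $\log p_b$ is at most $2A$ times this bound. Hence $|\omega_y'|\le|\omega_y|\cdot9A^2\beta/\tau\le|\omega_y|\cdot2A\beta/L$, and the Lipschitz bound follows.

(c) Both identities follow from $TM=I$. ∎

Part (c) has two consequences, conditionally on the clean label.

- The slope $f_i'(t)$ is distributed as the clean slope $\varphi_{y_i}'(t)$ plus an independent logistic variable. In particular, $f_i$ is unbiased for $\varphi_{y_i}$ up to an additive constant.
- The curvature $f_i''(t)$ remains unbiased *given the slope*. This is the property that NSVM lacks.

### 4.2 Analysis of the Stationary Points of USVM

We compare (5) with a convex problem on the clean labels. Let $z_1,\dots,z_n$ be independent with density $\nu$, and let $w^\circ$ be the minimizer of

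$$F^\circ(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\big[\varphi_{y_i}(w\cdot x_i)+z_i\,w\cdot x_i\big].\tag{7}$$

The added linear term has norm of order $LA/\sqrt n$.

**Theorem 1.** *Let the loss be $\kappa$-balanced, let $0<\delta<1$, and suppose that*

$$\lambda\ \ge\ \frac{16A^2\beta}{\kappa\,n}\log\frac{64n}{\delta}.\tag{8}$$

*For every clean sample, the following statements hold over the label noise and the $U_i$.*

*(a) For every measurable $g\ge0$,*

$$\mathbb E\,g(w^\circ)\ \le\ \mathbb E\sum_{w:\ \nabla F(w)=0}g(w)\ \le\ (1+\delta)\,\mathbb E\,g(w^\circ).$$

*In particular, any measurably chosen stationary point of $F$ has a law within total variation distance $\delta$ of the law of $w^\circ$.*

*(b) With probability at least $1-\delta$, $F$ is unimodal and every $w$ satisfies*

$$\|\nabla F(w)\|^2\ge\min\Big\{r^2,\ \frac\lambda4\big(F(w)-\min F\big)\Big\},\qquad r=\frac{\lambda^2}{128\,n^2\,\Gamma}.$$

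Let $\mathcal S$ be the span of the inputs and $d\le n$ its dimension. We may assume $d\ge1$. All stationary points lie in $\mathcal S$, and the matrices below act on $\mathcal S$. For a symmetric matrix $H$ with eigenvalues $\mu_j$, define

$$V(H)=\prod_{j=1}^d\max(|\mu_j|,1/2).$$

Call $H$ *bad* if it has an eigenvalue below $1/2$. We always have $V(H)\ge|\det H|$, and $V(H)=\det H$ when $H$ is not bad.

The first step shows that bad Hessians remain rare even after weighting by the determinant. This weight can vary by factors exponential in $n$, so an unweighted tail bound would not suffice.

**Lemma 2.** *Let $C_1,\dots,C_n$ be independent and finitely valued, with $|C_i|\le B$ and $\mathbb EC_i\ge k\,\mathbb E|C_i|$ for some $0<k\le1$. Put*

$$H=I+\frac1{\lambda n}\sum_iC_i\,x_ix_i^{\top},\qquad\theta=\frac{k\lambda n}{B},\qquad\delta_0=ne^{-\theta/4}.$$

*If $\theta\ge16$ and $\delta_0<1/2$, then*

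$$\det\mathbb EH\le\mathbb E|\det H|\le\frac{\det\mathbb EH}{1-2\delta_0},\qquad \mathbb E\big[V(H)\mathbf 1\{H\text{ bad}\}\big]\le\frac{\delta_0\det\mathbb EH}{1-2\delta_0}.$$

*Proof.* Let $Q$ be the law of $(C_i)$ reweighted by $V(H)/\mathbb EV(H)$.

Changing one $C_i$ moves all the eigenvalues of $H$ in the same direction, by a total of at most $2B/(\lambda n)$. The function $\log\max(|\mu|,1/2)$ is 2-Lipschitz. So $\log V(H)$ changes by at most $4B/(\lambda n)\le k/4$.

Under $Q$, the law of $C_i$ given all the other variables therefore has a density in $[e^{-k/4},e^{k/4}]$ with respect to its original law. By averaging, the same holds given only $C_1,\dots,C_{i-1}$.

Let $0\le u\le k/(2B)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E_Q\big[e^{-uC_i}\mid C_1,\dots,C_{i-1}\big]\le1-u\,\mathbb E|C_i|\Big(k-(e^{k/4}-1)-\frac k2e^{k/4}\Big)\le1.$$

The last step uses $e^{k/4}-1\le0.29k$ and $e^{k/4}\le1.29$.

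Put $Y_i=-\frac k{2B}C_ix_ix_i^\top$. Since $Y_i$ has rank at most one, the preceding bound gives $\mathbb E_Q[e^{Y_i}\mid C_1,\dots,C_{i-1}]\preceq I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Applying it $n$ times yields

$$\mathbb E_Q\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le d.$$

Now $\sum_iY_i=-\frac\theta2(H-I)$, so this trace exceeds $e^{\theta/4}$ when $H$ is bad. Therefore $Q(H\text{ bad})\le\delta_0$.

Finally, $\det H$ is affine in each $C_i$, so $\mathbb E\det H=\det\mathbb EH$ by independence. Splitting according to whether $H$ is bad,

$$\det\mathbb EH\ge(1-\delta_0)\,\mathbb EV(H)-\delta_0\,\mathbb EV(H).$$

All the stated inequalities follow. ∎

We now parametrize a point by the slopes of the examples. For $\alpha\in\mathbb R^n$ and $v\in\mathcal S$, put

$$w(\alpha,v)=\frac1\lambda\Big(v-\frac1n\sum_j\alpha_jx_j\Big),\qquad t_i=w(\alpha,v)\cdot x_i.$$

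Below, functions attached to example $i$ are evaluated at $(\alpha_i,t_i)$. By Lemma 1(c), the numbers

$$\pi_i(b)=T_{y_ib}\,p_b/\nu_{y_i}$$

form a probability distribution on the observed labels. Draw $b_i\sim\pi_i$ independently, and let $H$ be the matrix of Lemma 2 with $C_i=c_{b_i}$. Lemma 1 gives

$$\mathbb E_\pi C_i=\varphi_{y_i}''(t_i),\qquad |C_i|\le2A\beta,\qquad |C_i|\le\frac{2A}\kappa\,\varphi_{y_i}''(t_i).$$

So Lemma 2 applies, **for every $\alpha$ and $v$**, with $B=2A\beta$ and $k=\kappa/(2A)$. Condition (8) gives $\theta\ge4\log(64n/\delta)\ge16$ and $\delta_0\le\delta/64$. Define

$$q_v(\alpha)=\det(\mathbb E_\pi H)\prod_i\nu_{y_i}.$$

**Lemma 3.** *For every $v$, $q_v$ is a probability density on $\mathbb R^n$. If $\alpha$ has density $q_0$, then $w(\alpha,0)$ has the law of $w^\circ$.*

*Proof.* Fix $z$. The stationary points of $F^\circ(w)-v\cdot w$ correspond bijectively, through $w=w(\alpha,v)$, to the solutions $\alpha$ of

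$$z_i=\alpha_i-\varphi_{y_i}'(t_i),\qquad i=1,\dots,n.$$

By strong convexity there is exactly one such point. So $\alpha\mapsto z$ is a bijection of $\mathbb R^n$.

Its Jacobian matrix is $I+\operatorname{diag}(\varphi_{y_i}''(t_i))K/(\lambda n)$, where $K$ is the Gram matrix. By the identity $\det(I+XY)=\det(I+YX)$, its determinant equals $\det\mathbb E_\pi H\ge1$. Changing variables in the density $\prod_i\nu(z_i)$ gives both claims. ∎

*Proof of Theorem 1.* Take $v=0$ and condition on the observed labels $b_1,\dots,b_n$. Define $\Psi:\mathbb R^n\to(0,1)^n$ by $\Psi_i(\alpha)=P_{b_i}(\alpha_i,t_i)$.

The map $w\mapsto(f_i'(w\cdot x_i))_i$ is a bijection from the stationary points of $F$ to the solutions of $\Psi(\alpha)=U$. Its inverse is $\alpha\mapsto w(\alpha,0)$. Since $\partial_tP_b=-p_bc_b$,

$$D\Psi=\operatorname{diag}(p_{b_i})\Big(I+\frac{\operatorname{diag}(c_{b_i})K}{\lambda n}\Big),\qquad \det D\Psi=\det H\,\prod_ip_{b_i}.$$

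The area formula (Evans & Gariepy, 1992) states that, for a $C^1$ map $\Psi$ and a measurable $\gamma\ge0$,

$$\int\sum_{\alpha:\ \Psi(\alpha)=u}\gamma(\alpha)\,du=\int\gamma(\alpha)\,|\det D\Psi(\alpha)|\,d\alpha.$$

Apply it with $\gamma(\alpha)=g(w(\alpha,0))$, and then average over the observed labels. Since $T_{y_ib}\,p_b=\nu_{y_i}\pi_i(b)$,

$$\mathbb E\sum_{\nabla F(w)=0}g(w)=\int g(w(\alpha,0))\ \frac{\mathbb E_\pi|\det H|}{\det\mathbb E_\pi H}\ q_0(\alpha)\,d\alpha.\tag{9}$$

By Lemma 2, the fraction lies between 1 and $1/(1-2\delta_0)\le1+\delta/31$. Lemma 3 now gives (a). The total variation bound follows by taking $g$ to be an indicator.

By (6), $F$ is coercive on $\mathcal S$, so it has a global minimizer. Its number $N$ of stationary points is therefore at least 1. Taking $g=1$ in (9) gives $\mathbb EN\le1+\delta/31$, and hence $\mathbb P(N\ne1)\le\delta/31$.

Section 8.2 shows that the gradient inequality holds whenever $N=1$, outside a further event of probability at most $\delta/10$. This proves (b). ∎

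### 4.3 Analysis of the Risk

Theorem 1(a) transfers guarantees for the convex problem (7) to all the stationary points of (5). Suppose now that the sample is i.i.d., and write

$$G_\lambda^\varphi(w)=\frac\lambda2\|w\|^2+\mathbb E\,\varphi_y(w\cdot x).$$

**Lemma 4.** *Under (8),*

$$\mathbb E\sup_{\nabla F(w)=0}G_\lambda^\varphi(w)\le\min G_\lambda^\varphi+\frac{1000\,L^2A^2}{\lambda n}.$$

*Proof.* We use the stability argument of Bousquet & Elisseeff (2002). The $i$-th loss in (7) is convex and $L_i$-Lipschitz, with $L_i=L+|z_i|$. Its expectation is the clean risk.

Replacing $(x_i,y_i,z_i)$ by an independent copy moves $w^\circ$ by at most $(L_i+L_i')/(\lambda n)$. The expected gap between the risk of $w^\circ$ and its empirical loss is therefore at most $2\,\mathbb EL_i^2/(\lambda n)$. Since $\mathbb Ez_i^2=\pi^2\tau^2/3$, we have $\mathbb EL_i^2\le250L^2A^2$.

Also, $\mathbb EF^\circ(w^\circ)\le\mathbb EF^\circ(u)=G^\varphi_\lambda(u)$ for every fixed $u$. Thus

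$$\mathbb E\,G_\lambda^\varphi(w^\circ)-\min G_\lambda^\varphi\le\frac{500L^2A^2}{\lambda n}.$$

Apply Theorem 1(a), conditionally on the sample, to $g=G_\lambda^\varphi-\min G_\lambda^\varphi$. ∎

**Corollary 1.** *Consider uniform binary noise and the loss (2). Let $W>0$ and $\omega=W^2\log n/(\rho^2n)$, and assume $\omega\le1$. In each case below, the parameters can be chosen so that Theorem 1 holds with $\delta=1/n$ and the stated bound holds with an absolute constant $C$.*

*(i) (Fixed smoothing.) Let $\omega\le h\le1$ and $G^h(w)=\mathbb E\,\ell_h(y\,w\cdot x)$. Then*

$$\mathbb E\sup_{\nabla F(w)=0}G^h(w)\le\min_{\|u\|\le W}G^h(u)+C\sqrt{\omega/h}.$$

*(ii) (Hinge loss.) Let $G_0\in(0,1]$ be a known upper bound on $\min_{\|u\|\le W}G(u)$; the value $G_0=1$ is always valid. Then*

$$\mathbb E\sup_{\nabla F(w)=0}G(w)\le\min_{\|u\|\le W}G(u)+C\Big(\sqrt\omega+(\omega G_0^2)^{1/3}\Big).$$

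*Proof.* Let $\lambda_0$ be the right-hand side of (8) with $\delta=1/n$. It is of order $\log n/(\kappa h\rho^2n)$. In each case let $u$ attain the minimum in the statement.

(i) Take $\kappa=\sqrt{\omega/h}$ and $\lambda=\lambda_0$. We have $G^h(u)\le G^h(0)=1$. By (3) and Lemma 4, the excess is at most $\kappa+\lambda W^2/2+O(1/(\rho^2\lambda n))=O(\kappa)$.

(ii) Take $\kappa=h=\min\{1,(\omega/G_0)^{1/3}\}$ and $\lambda=\max\{\lambda_0,1/(\rho W\sqrt n)\}$. Compare with the vector $(1+h)u$. By (3) and Lemma 4, the excess is at most

$$3hG_0+2\lambda W^2+O\big(1/(\rho^2\lambda n)\big)=O\big(hG_0+\omega/h^2+\sqrt\omega\big).$$

This is the stated bound. ∎

The uniform convergence analysis of the global minimizer of NSVM gives an excess risk of order $W/(\rho\sqrt n)$. Case (i) matches it up to a factor $\sqrt{\log n/h}$. Case (ii) matches it up to $\sqrt{\log n}$ when $G_0\le\omega^{1/4}$, which includes separable data. After rescaling the inputs, it includes the distributions of Proposition 1.

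### 4.4 Implementation

With two labels, (4) is a quadratic equation in $e^{-f_i'(t)/\tau}$, so gradients are explicit. The gradient of $F$ is $L_F$-Lipschitz, with $L_F=\lambda+2A\beta$. A gradient step of size $1/L_F$ decreases $F$ by at least $\|\nabla F\|^2/(2L_F)$.

On the event of Theorem 1(b), gradient descent from any point with initial gap $\Delta>\varepsilon$ therefore reaches $\min F+\varepsilon$ within

$$O\Big(1+\frac{L_F\,\Delta}{r^2}+\frac{L_F}\lambda\log\frac\Delta\varepsilon\Big)$$

steps. At the origin, $\Delta\le\max_i\sup_t|f_i'(t)|^2/(2\lambda)$, which (6) controls. The number of steps is thus polynomial in the parameters with high probability. We have not optimized this bound.

**The objective is not convex.** Take the loss (2) with $\kappa\le\eta/2$, and inputs $x_i=(e_0+e_i)/\sqrt2$ with orthonormal $e_j$. Since $\nu_{-1}\ge\frac34\nu_{+1}$, we have $c_{+1}(s,-1)\le-\eta/(6h)$ for all $s$. All curvatures vanish at $t=-1-h$.

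Suppose that at least $\lceil h^{-2}\rceil$ observed labels equal $+1$. Some $w$ with $\|w\|\le4$ has $w\cdot x_i=-1$ for that many of these examples, and $w\cdot x_i=-1-h$ for all the others. At this point the second derivative of $F$ along $e_0$ is at most $\lambda-\eta/(12nh^3)$. With the parameters of Corollary 1(ii), $G_0=1$ and $W$ fixed, this is negative for large $n$.

## 5 Optimality of the Exponent 1/3

For fixed $\eta$, USVM is unimodal with high probability when $h$, $\kappa$ and $\lambda$ are of order $(\log n/n)^{1/3}$. We now show that no estimator of the same general type does substantially better.

**Definition 3 (Accurate estimator).** A *per-example estimator* is an objective of the form (5) in which the $f_i$ are independent $C^1$ functions, each drawn from a law that depends only on $\tilde y_i$ (and on $n$). It is *$(\varepsilon,B)$-accurate* if $\lambda\le\varepsilon$ and, for both clean labels $y$ and for $t\in[-2,2]$:

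- $\mathbb E[f_i(t)\mid y]$ is convex in $t$ and is within $\varepsilon$ of $\ell(yt)$, up to an additive constant;
- $\mathbb E[f_i'(t)^2\mid y]\le B^2$.

NSVM with a convex Lipschitz smoothing of the hinge is of this type. So is USVM, with $\varepsilon=O((\log n/n)^{1/3})$ and $B=O(1/\rho)$.

**Theorem 2.** *For every $\eta$ and $B$ there are $c,c'>0$ such that the following holds for all large $n$. For every $(cn^{-1/3},B)$-accurate per-example estimator, there is a clean sample of size $n$ on which the objective is unimodal with probability at most $\exp(-c'n^{1/3})$.*

The proof is in Section 8.3. The estimator must have a kink at $t=-1$ for negative examples. Because of the noise, it then also has one there for positive examples, with random sign and mean $O(\varepsilon)$. In a group of about $\varepsilon^{-2}$ identical positive examples, these kinks add up to a concave kink of size about $1/\varepsilon$ with constant probability. Over its width, which is $O(\varepsilon)$, the regularizer changes the slope of $nF$ by only $O(n\varepsilon^2)$. This is too little when $n\varepsilon^3$ is small.

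## 6 Related Work

**Corrected losses.** The estimator (1) comes from [S]; see also Stempfel & Ralaivola (2009). Natarajan et al. (2013) developed unbiased losses for class-conditional noise, and van Rooyen & Williamson (2018) treated general invertible corruptions. Natarajan et al. show that the corrected loss is convex when its second derivative does not depend on the label, which is our case $\kappa=1$. Patrini et al. (2016) extend this to non-smooth losses with a linear odd part. The hinge loss is outside these classes, and Theorem 1 allows $\kappa$ to tend to zero. Long & Servedio (2010) show that uncorrected convex potentials fail under label noise.

Natarajan et al. also observe that one pass of stochastic gradient descent needs convexity only in expectation. That method attains the rate $n^{-1/2}$ for the hinge loss, and we do not improve this statistical rate. Our results concern the training objective, and hence every method that drives its gradient to zero.

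**Landscapes of empirical risks.** Mei, Bai & Montanari (2018) transfer stationary points from the population risk to the empirical risk when $n$ is large compared with the dimension. Foster, Sekhari & Sridharan (2018) give dimension-free uniform convergence of gradients for smooth generalized linear losses.

For smoothed NSVM on a ball of radius $W$, the latter approach bounds the excess risk of stationary points by a quantity of order $W(1+W/h)/(\rho\sqrt n)$. This is quadratic in $W$ for fixed $h$, and gives $n^{-1/4}$ for the hinge loss. It does not bound the number of stationary points. For USVM, Corollary 1 is linear in $W$ for fixed $h$ and has exponent $1/3$ for the hinge loss.

Equation (9) is a Kac–Rice formula. Such formulas have been used to prove that Gaussian landscapes have very few stationary points (Fyodorov, 2015; Belius et al., 2022). They have also been applied to empirical risks with Gaussian inputs (Maillard, Ben Arous & Biroli, 2020; Asgari, Montanari & Saeed, 2025). Here the inputs are arbitrary, and the estimator is designed so that the signed count is exactly the density of a convex problem.

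**Ideas from privacy.** Problem (7) is a form of objective perturbation (Chaudhuri, Monteleoni & Sarwate, 2011). Their analysis also uses a change of variables and the effect of a rank-one update on a determinant. The positivity in Lemma 1(a) reflects the known fact that randomized response can simulate any binary channel that is at least as private (Kairouz, Oh & Viswanath, 2015). The trace argument in Lemma 2 is that of Ahlswede & Winter (2002), applied under a reweighted law.

## 7 Conclusion and Outlook

The unbiased hinge loss has very poor local minima in high dimension. For balanced losses and sufficient regularization, matching the distribution of the clean slope removes them with high probability, although the objective stays non-convex. The unique solution is then nearly distributed as a perturbed solution on the clean labels. For the hinge loss, the accuracy at which this is possible is $n^{-1/3}$, up to a logarithmic factor, within the class of Definition 3.

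Some questions remain. Our construction needs the noise matrix to be known. Theorem 2 rules out uniqueness below $n^{-1/3}$, but it leaves open whether many stationary points could all be more accurate than that. The iteration bound of Section 4.4 is also likely to be far from tight.

## 8 Appendix

### 8.1 Proof of Proposition 1

Let $s=a\eta^2/2$. Draw $y$ uniformly and set $x=yv$, where $v$ has one of three types:

- type I, with probability $a$: $v=e_1+e_j$, with $j$ uniform in $\{3,\dots,n^3+2\}$;
- type II, with probability $a$: $v=e_2$;
- type III, with probability $1-2a$: $v=s(e_1/2-e_2)$.

The vector $(2+2/s)e_1+e_2$ has margin at least 1 on all three types. This proves the first claim.

As a function of the clean margin $w\cdot v$, the loss of one example in (1) has the following slopes.

| | on $(-1,1)$ | on $(1,\infty)$ |
|---|---|---|
| unflipped | $-1/\rho$ | $-\eta/\rho$ |
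| flipped | $1/\rho$ | $(1-\eta)/\rho$ |

With probability tending to 1, the indices $j$ in the sample are distinct and the following limits hold up to $o(1)$. This event does not depend on $\lambda$.

- The numbers $n_u$ and $n_f$ of unflipped and flipped type I examples satisfy $n_u/n\to a(1-\eta)$ and $n_f/n\to a\eta$.
- The type II examples together contribute a function of $w_2$ whose left and right slopes at 1 tend to $-a$ and $0$. This function is convex near 1.
- The type III examples together have slope $-b_n$ in their common margin on $(-1,1)$, with $b_n\to1-2a$.

For $u\in[\eta,1]$, define $w$ by $w_1=1-u/(\rho\lambda n)$ and $w_2=1$. Set the private coordinate of an unflipped type I example to $u/(\rho\lambda n)$, and that of a flipped one to $-1/(\rho\lambda n)$. All other coordinates are zero.

Since $\rho\lambda n\ge2$, we have $w_1\in[1/2,1)$. Unflipped type I examples have margin exactly 1, and flipped ones have margin in $[0,1)$. Type III examples have margin $s(w_1/2-1)\in(-1,0)$. Hence $\hat F$ is strongly convex in a neighborhood of $w$. It remains to choose $u$ so that zero is a subgradient.

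*Private coordinates.* Select the subgradient $-u/\rho$ at each unflipped type I example. The derivatives in all private coordinates then vanish.

*Coordinate 2.* We need $-(\lambda+sb_n)$ to lie between the two slopes of the type II term. This holds for large $n$, because $s/4\le\lambda+sb_n\le3a/4$.

*Coordinate 1.* The derivative is

$$\lambda w_1+\frac{n_f-un_u}{\rho n}-\frac{sb_n}2.$$

At $u=\eta$ it is at least $a\eta^2/\rho-s/2-o(1)>0$. At $u=1$ it is at most $a/2-a+o(1)<0$. So it vanishes for some $u\in(\eta,1)$.

The corresponding $w$ is a strict local minimum, and it misclassifies every type III point. ∎

### 8.2 The Gradient Inequality of Theorem 1

Write $H(w)=\nabla^2F(w)/\lambda$, restricted to $\mathcal S$. By Lemma 1(b), $\nabla^2F$ is $\Gamma$-Lipschitz in operator norm. Put $R=\lambda^2/(16n\Gamma)$, so that $r=R/(8n)$. Let $\psi$ be the centered Gaussian density on $\mathcal S$ with covariance $\sigma^2I$, where $\sigma^2=R^2/(4d)$. Define

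$$Z=\lambda^d\int_{\mathcal S}\psi(\nabla F(w))\,V(H(w))\,\mathbf 1\{H(w)\text{ bad}\}\,dw.$$

*The expectation of $Z$ is small.* For fixed $w$, the pairs $(\tilde y_i,\alpha_i)$ with $\alpha_i=f_i'(w\cdot x_i)$ are independent. They have joint densities $T_{y_ib}\,p_b=\nu_{y_i}\pi_i(b)$. For fixed $\alpha$, substitute $v=\lambda w+\frac1n\sum_i\alpha_ix_i$. Lemmas 2 and 3 give

$$\mathbb EZ=\int\psi(v)\int\mathbb E_\pi\big[V(H)\mathbf 1\{H\text{ bad}\}\big]\prod_i\nu_{y_i}\,d\alpha\,dv\le\frac{\delta_0}{1-2\delta_0}\le\frac\delta{62}.$$

*A nearly stationary point with low curvature makes $Z$ large.* Suppose that $w_0\in\mathcal S$ has $\|\nabla F(w_0)\|\le r$, and that $H(w_0)$ has an eigenvalue below $1/4$. Let $\tilde H$ be obtained from $H(w_0)$ by replacing each eigenvalue $\mu$ by $\max(|\mu|,1/2)$.

Consider the points $w=w_0+\tilde H^{-1}g/\lambda$ with $\|g\|\le R$. They satisfy $\|w-w_0\|\le2R/\lambda$. Consequently,

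$$\|H(w)-H(w_0)\|\le\frac1{8n},\qquad \|\nabla F(w)\|\le r+\|g\|+\frac\Gamma2\Big(\frac{2R}\lambda\Big)^2=\|g\|+\frac R{4n}.$$

By the first bound, $H(w)$ is bad and $V(H(w))\ge e^{-1/4}V(H(w_0))$. By the second, $\|\nabla F(w)\|^2\le\|g\|^2+9\sigma^2/4$, so $\psi(\nabla F(w))\ge e^{-9/8}\psi(g)$.

We have $dg=\lambda^dV(H(w_0))\,dw$, and the ball $\|g\|\le R$ has $\psi$-mass at least $3/4$. Hence

$$Z\ge\tfrac34e^{-11/8}>\tfrac16.$$

By Markov's inequality, such a $w_0$ exists with probability at most $\delta/10$.

*Conclusion.* Assume that no such $w_0$ exists and that $F$ is unimodal. Let $w\in\mathcal X$ satisfy $\|\nabla F(w)\|\le r$. Projecting $w$ onto $\mathcal S$ preserves the Hessian and does not increase the norm of the gradient. So $\nabla^2F(w)\succeq(\lambda/4)I$.

It follows that $F$ is $\lambda/8$-strongly convex on the ball of radius $\lambda/(8\Gamma)$ around $w$. This radius exceeds $16r/\lambda$, so $F>F(w)$ on the boundary of the ball. The minimizer over the ball is therefore stationary, and so it is the global minimizer. Strong convexity gives $F(w)-\min F\le4\|\nabla F(w)\|^2/\lambda$. ∎

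### 8.3 Proof of Theorem 2

Choose $c_1\in(0,1]$, depending on $\eta$, such that a binomial variable $N$ with parameters $(m,\eta)$ satisfies $\mathbb E|N-m\eta|\ge8c_1\sqrt m$ for all large $m$. Put

$$a=\frac{c_1}{100},\qquad c^3=\frac{a^2}{32},\qquad\varepsilon=cn^{-1/3},\qquad h=16\varepsilon,\qquad m=\lfloor a^2/\varepsilon^2\rfloor.$$

For large $n$, we have $\lambda n\le m/16$ and $\lambda nh\le\varepsilon m\le a\sqrt m$.

*Secant slopes.* Consider secant slopes on the intervals $I=[-1-h,-1]$ and $I'=[-1,-1+h]$. For a function $f$, let $D(f)$ be its secant slope on $I$ minus its secant slope on $I'$.

The derivative of a convex function lies between its neighboring secant slopes. Definition 3 therefore implies:

- if $y=+1$, both secant slopes of $f(t)$ have mean within $4\varepsilon$ of $-1$;
- if $y=-1$, both secant slopes of $f(t/2)$ have mean within $4\varepsilon$ of $1/2$.

All these slopes have second moment at most $B^2$.

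In particular, $\mathbb E[D(f)\mid y=+1]\ge-8\varepsilon\ge-1/4$. The function $\ell(-t)$ has a unit kink at $-1$, so $\mathbb E[D(f)\mid y=-1]\le-1+4\varepsilon/h=-3/4$. The difference of these two means is $\rho$ times the corresponding difference for the observed labels. Hence

$$\mathbb E[D(f)\mid\tilde y=+1]-\mathbb E[D(f)\mid\tilde y=-1]\ge1/2.\tag{10}$$

*One group.* Put $c_2=c_1^2/(40B^2)$, and choose $Q\ge1$ with $10B^2/Q^2\le c_2$. Let

$$m_0=\lfloor2(m+\lambda n)-4Q\sqrt m\rfloor,\qquad J=\lceil8Q\sqrt m\rceil.$$

For large $n$, $0\le m_0\le4m$. A group consists of $m$ examples $(e,+1)$ and $m_0+j$ examples $(e/2,-1)$, where $e$ is a unit vector and $0\le j\le J$. In the coordinate $t=w\cdot e$, its contribution to $nF$ is

$$\Phi_j(t)=\frac{\lambda n}2t^2+\sum_{i\le m}f_i(t)+\sum_{m<i\le m+m_0+j}f_i(t/2).$$

Let $S_j$ and $S_j'$ be the secant slopes of $\Phi_j$ on $I$ and $I'$, and put $D_0=S_0-S_0'$. Then

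$$|\mathbb ED_0|\le\lambda nh+40\varepsilon m\le c_1\sqrt m/2,\qquad\operatorname{Var}D_0\le20B^2m.$$

Condition on the observed labels of the first $m$ examples. Jensen's inequality and (10) give $\mathbb E|D_0-\mathbb ED_0|\ge4c_1\sqrt m$. So $X=(D_0-\mathbb ED_0)_+$ has mean at least $2c_1\sqrt m$. The Paley–Zygmund inequality, $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$, then yields

$$\mathbb P\big(D_0\ge c_1\sqrt m/2\big)\ge2c_2.$$

The means of $S_0$ and $S_0'$ are within $Q\sqrt m$ of $-2Q\sqrt m$, and their variances are at most $5B^2m$. By Chebyshev's inequality, with probability at least $c_2$,

$$-4Q\sqrt m\le S_0'\le S_0-c_1\sqrt m/2\qquad\text{and}\qquad S_0\le0.$$

On this event, at least $c_1\sqrt m/2-1$ values of $j\in\{0,\dots,J\}$ satisfy

$$S_0+j/2>c_1\sqrt m/8\qquad\text{and}\qquad S_0'+j/2<-c_1\sqrt m/8.$$

These form a constant fraction of all the values of $j$.

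For each $j$, the variables $S_j-S_0-j/2$ and $S_j'-S_0'-j/2$ are independent of $(S_0,S_0')$. They have mean $O(1)$ and variance $O(\sqrt m)$. So both are smaller than $c_1\sqrt m/8$ in absolute value with probability $1-o(1)$.

Averaging over $j$, we find a fixed $j$ such that $\mathbb P(S_j>0>S_j')\ge c_3$, where $c_3>0$ depends only on $\eta$ and $B$. When $S_j>0>S_j'$, the maximum of $\Phi_j$ on $I\cup I'$ is attained in the interior. That point is stationary and is not a global minimizer of $\Phi_j$.

*Many groups.* A group has at most $6m$ examples. Use $\lfloor n/(6m)\rfloor=\Omega(n^{1/3})$ groups along orthogonal directions, and complete the sample with zero inputs. The objective splits into independent functions of the coordinates.

Suppose that one group has $S_j>0>S_j'$. If $F$ has a global minimizer, moving that coordinate to the interior maximum produces a second stationary point. So $F$ is not unimodal. The probability that no group has this property is at most $(1-c_3)^{\lfloor n/(6m)\rfloor}\le\exp(-c'n^{1/3})$. ∎
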